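# Reordering the scatterers of sparse random media: a solvable non-isotropic model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the transmission statistics of a 2D periodic slab of lossless point scatterers depend on the order in which strong and weak scatterers are stacked. In the isotropic model of Jin, Nadakuditi and Michielssen they do not, but that model ignores the stronger coupling of a point scatterer to oblique modes. We introduce a Gaussian model that keeps these mode weights. We prove that its transfer matrices commute in distribution, for every number of modes and all strengths.

We also prove that this model reproduces the slab's transmission coefficient distribution in the many-mode limit, so that this distribution is insensitive to the order too. Here the scatterers interact through propagating modes only, have bounded strengths, and are at most proportional in number to the modes. The layers are many wavelengths thick, and no mode is too near cutoff.

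Finally, we solve the deep limit of the Gaussian model at a fixed number of modes, for i.i.d. strengths with a finite logarithmic moment. The joint law of the eigen-wavefronts does not depend on the strength distribution, and the decay rate of every transmission coefficient is an explicit integral. No weak-scattering assumption is made.

## 1. Introduction

A nearly opaque, lossless medium can be almost transparent to a well-chosen wavefront. This effect emerged from the theory of Dorokhov and of Mello, Pereyra and Kumar [1], and it underlies wavefront shaping experiments [2]. Jin, Nadakuditi and Michielssen [3] connected it to the individual scatterers of a sparse medium. They gave each scatterer a transfer matrix with the correct singular values and isotropically random singular vectors, and multiplied these matrices using free probability.

Suppose now that the scatterers are sorted, with the strong ones at the surface, or buried in the middle. Can the transmission statistics detect this?

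Isotropic factors commute in distribution [4, 5], so an isotropic model cannot address the question. The true factors are not isotropic, as the singular vector correlations computed in [3] show. Gaspard and Goetschy [6] found, by a replica calculation for white-noise media, that the lack of isotropy changes the transmission coefficient distribution. Invariance under moving internal reflectors has been obtained from a diffusive field theory [7]. We know of no result on the order of finite-strength scatterers without isotropy.

In this paper we introduce a random model that retains the unequal coupling of a scatterer to the modes. It agrees with the slab in the many-mode regime of [3], under assumption (A) below (Theorem 1). Its transfer matrices commute in distribution exactly (Theorem 2). The key observation is that two point scatterers single out a plane, and in that plane a rotational symmetry survives whatever the mode weights are.

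The model is also solvable in the deep limit (Theorems 4 and 5). Exact Lyapunov spectra are known for factors with a rotational invariance [8], for point scatterers with one mode [9], and for two unequal modes at weak disorder [10]. For more modes there are weak-disorder formulas under a random phase hypothesis [11]. Recently, the multichannel Schrödinger equation with an isotropic matrix white-noise potential has been solved [12, 13], and [13] identifies anisotropic channels as a remaining challenge. Our formulas allow any number of modes, arbitrary mode weights and arbitrarily strong discrete scatterers at once. These deep-limit results concern the random model, and we do not prove them for the slab.

Section 2 gives the setup, and Section 3 puts the transfer matrix in real form. We introduce the model in Section 4, reorder the scatterers in Section 5, and analyze deep media in Section 6. The longer derivations are in the Appendices.

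## 2. Setup

We use the geometry of [3], writing $j=\sqrt{-1}$ and $N$ for the number of layers. The slab has period $D$ in $x$. Layer $i$ contains one point scatterer at $\rho_i$. The positions are independent, with $\rho_i$ uniform on $[0,D)\times[(i-1)\ell,i\ell)$.

Let $\lambda$ be the wavelength, with $D/\lambda\notin\mathbb Z$. The $M$ propagating modes are indexed by $|n|<D/\lambda$. Put

$$
\zeta_n=\frac{n\lambda}{D},\qquad k_n^\pm=\frac{2\pi}{\lambda}\Big(\zeta_n,\pm\sqrt{1-\zeta_n^2}\Big),\qquad h_n=(1-\zeta_n^2)^{-1/4}.
$$

As in [3], we keep only these modes. Between scatterers the field is $e(\rho)=\sum_{n,\pm}h_na_n^\pm e^{-jk_n^\pm\cdot\rho}$. We define the *mode weights*

$$
w_n=\frac{h_n^2}{\sum_m h_m^2},\qquad W=\operatorname{diag}(w_n).
$$

Scatterer $i$ contributes a source $-\chi_i\,e(\rho_i)\,\delta(\rho-\rho_i)$, with $\chi_i$ real, to the Helmholtz equation. Matching the modes across it gives the transfer matrix

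$$
T_i=I-j\beta_iJu_iu_i^H,\qquad 
u_i=\begin{bmatrix}W^{1/2}z_i\\ FW^{1/2}\bar z_i\end{bmatrix},\qquad z_{i,n}=e^{jk_n^+\cdot\rho_i}. \tag{1}
$$

Here $J=\operatorname{diag}(I,-I)$, the matrix $F$ exchanges $n$ and $-n$, and $\beta_i=\chi_i\lambda\sum_nh_n^2/(4\pi D)$. We call $\beta_i$ the *strength*. It encodes the refractive index, and the parameter $\alpha$ of [3] is given by $\alpha^2=\beta^2/(1+\beta^2)$. The slab has transfer matrix $T=T_N\cdots T_1$.

### 2.1. The reordering question

Let $S_{21}$ and $S_{11}$ be the transmission and reflection matrices. The transmission coefficients $\tau_1\ge\dots\ge\tau_M$ are the squared singular values of $S_{21}$. The eigen-wavefronts $v_1,\dots,v_M$ are its right singular vectors, and $v_1$ is the optimal wavefront. For a continuous function $\phi$ on $[0,1]$, put

$$
\langle\phi\rangle=\frac1M\sum_{m=1}^M\phi(\tau_m).
$$

We ask how these quantities change when the list $\beta_1,\dots,\beta_N$ is permuted. The strengths are deterministic unless stated otherwise.

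## 3. Background: the real form of the transfer matrix

For any $z_i\in\mathbb C^M$, the matrix in Eq. (1) conserves power, that is, $T_i^HJT_i=J$. It also preserves the real fields, which are the vectors $(a,F\bar a)$ with $a\in\mathbb C^M$. It acts on them by

$$
a\mapsto a-2j\beta_iW^{1/2}z_i\operatorname{Re}\big(z_i^HW^{1/2}a\big). \tag{2}
$$

Thus $T$ is the complexification of a real-linear map $T_{\mathbb R}$ of $\mathbb C^M$, with the same singular values.

We recall the polar decomposition in [3, Appendix A]. The eigen-wavefronts can be chosen so that

$$
S_{11}v_m=\sqrt{1-\tau_m}\,F\bar v_m. \tag{3}
$$

Then $v_m$ and $jv_m$ are right singular vectors of $T_{\mathbb R}$, with squared singular values $\lambda_m$ and $1/\lambda_m$, where

$$
\lambda_m=\frac{\tau_m}{(1+\sqrt{1-\tau_m})^2}\in[\tau_m/4,\tau_m]. \tag{4}
$$

When the $\tau_m$ are distinct and less than one, Eq. (3) fixes each $v_m$ up to sign.

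Now set $x=jW^{-1/2}a$ and $g_i=\sqrt2\,z_i$, and regard both as vectors in $\mathbb R^{2M}$. Let $\Omega$ be the real antisymmetric matrix of multiplication by $-jW$. Eq. (2) becomes $x\mapsto\mathcal T_ix$, where

$$
\mathcal T_i=I+\beta_i\,g_ig_i^T\Omega. \tag{5}
$$

This matrix is a transvection preserving the symplectic form $\omega(x,x')=x^T\Omega x'=\operatorname{Im}(a^Ha')$. Its inverse is obtained by changing the sign of $\beta_i$. We write $\mathcal T=\mathcal T_N\cdots\mathcal T_1$, and we call a real subspace *null* if $\omega$ vanishes on it.

## 4. A mode-weighted random model for a point scatterer

We keep Eq. (1), including $W$, and replace the phases $z_{i,n}$ by independent circular complex Gaussians with $\mathbb E|z_{i,n}|^2=1$. Equivalently, the $g_i$ in Eq. (5) are independent standard Gaussian vectors. We call this the *weighted model*. It is lossless and reciprocal. When the weights are unequal, it is not invariant under general unitary mixing of the modes.

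To compare it with the slab, consider any sequence of systems satisfying the following.

**(A)** $D/\lambda\to\infty$ and $\ell/\lambda\to\infty$. The quantities $N/M$ and $\max_i|\beta_i|$ are bounded. The fractional part of $D/\lambda$ is bounded away from zero.

The choice $\ell>\sqrt{D\lambda}$ of [3] meets the condition on $\ell$. The last condition prevents a mode near cutoff from dominating the weights.

**Theorem 1.** *Under (A), for every continuous $\phi$,*

$$
\langle\phi\rangle_{\rm slab}-\mathbb E\langle\phi\rangle_{\rm weighted}\longrightarrow0\quad\text{in probability}. \tag{6}
$$

The proof is in Appendix A.

## 5. Reordering the scatterers

**Theorem 2.** *Let $M$, $N$, the positive weights and the real strengths be arbitrary. In the weighted model, the law of $T$, and hence of the whole scattering matrix, is unchanged by every permutation of $\beta_1,\dots,\beta_N$. The same holds if the $z_i$ are i.i.d. and uniform on a sphere centered at the origin.*

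*Proof.* Adjacent transpositions generate all permutations, so it suffices to show that $\mathcal T_2\mathcal T_1$ and $\mathcal T_1\mathcal T_2$ have the same law. These products equal $I+X\Omega$ and $I+X'\Omega$, where

$$
\begin{aligned}
X(g_1,g_2)&=\beta_1g_1g_1^T+\beta_2g_2g_2^T+\beta_1\beta_2\,\omega(g_2,g_1)\,g_2g_1^T,\\
X'(g_1,g_2)&=\beta_1g_1g_1^T+\beta_2g_2g_2^T+\beta_1\beta_2\,\omega(g_1,g_2)\,g_1g_2^T.
\end{aligned}
$$

Condition on the plane $\Pi$ spanned by $g_1$ and $g_2$, and regard $X$ and $X'$ as operators on $\Pi$. The conditional law of $(g_1,g_2)$ is invariant under the orthogonal group of $\Pi$. On $\Pi$, the form $\omega$ is a multiple of the area form, so rotations preserve it and reflections reverse it. For a rotation $O$ and a reflection $R$ of $\Pi$, it follows that

$$
X(Og_1,Og_2)=OXO^T,\qquad X'(Rg_1,Rg_2)=RX^TR.
$$

Let $R_0$ be the reflection in an eigenline of $X+X^T$. Conjugation by $R_0$ fixes the symmetric part of $X$ and reverses its antisymmetric part, so $X^T=R_0XR_0$.

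Given $\Pi$, choose a uniformly random reflection $R$ independently of $(g_1,g_2)$. Then $O=RR_0$ is a uniformly random rotation, also independent of $(g_1,g_2)$, and

$$
X'(Rg_1,Rg_2)=X(Og_1,Og_2).
$$

Both pairs of arguments have the law of $(g_1,g_2)$. ∎

The transposition argument is Gelfand's trick for $SL_2(\mathbb R)$ [14], applied in a random plane. Reversing the order of two matrix factors by refactorization is a familiar device in the theory of Yang–Baxter maps [15].

Applying Theorem 1 to two orderings, and then Theorem 2, answers our question.

**Corollary 3.** *Consider two sequences of slabs that satisfy (A) and differ only by arbitrary permutations of the strengths. For every continuous $\phi$, the difference between their values of $\langle\phi\rangle$ tends to zero in probability.*

The corollary requires neither weak scatterers nor an optically thick slab.

### 5.1. A scenario in which the order is visible

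Theorem 2 depends on all scatterers having the same mode weights, as point scatterers do. By Eq. (2), one Gaussian scatterer multiplies the vector of mean powers $\mathbb E|a_n|^2$ by

$$
I+2\beta^2(ww^T+W^2).
$$

Also, $\operatorname{tr}T^HT=\sum_m(4/\tau_m-2)$.

Take three scatterers of strength $\beta\ne0$, two with weights $w_n$ and one with the flat weights $1/M$. Multiplying the three matrices shows that moving the flat scatterer from the middle to an end increases $\mathbb E\sum_m1/\tau_m$ by

$$
\frac{4\beta^6}{M^2}\Big[M\sum_nb_n^2-\Big(\sum_nb_n\Big)^2\Big],\qquad b_n=w_n+w_n^2.
$$

This is positive unless the $w_n$ are equal.

## 6. Properties of the weighted model in the deep medium limit

In this section $M$ is fixed and the weights are arbitrary positive numbers. Call a strength distribution $\eta$ *admissible* if $\eta\ne\delta_0$ and $\int\log(1+|\beta|)\,d\eta<\infty$.

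### 6.1. Universality of the eigen-wavefronts

**Theorem 4.** *In the weighted model, let the strengths be i.i.d. with an admissible law $\eta$. As $N\to\infty$, the vectors $v_1,\dots,v_M$ converge almost surely up to signs, and $S_{11}$ converges to a unitary matrix. The limits have the following properties.*

*(a) Their joint law does not depend on $\eta$.*

*(b) The real span of $V_p=[v_{M-p+1},\dots,v_M]$ has density proportional to*

$$
\det\big(\operatorname{Re}V_p^HW^{-1}V_p\big)^{-(2M-p+1)/2}
$$

*with respect to the unitarily invariant law on null $p$-planes.*

*(c) The matrix $FS_{11}$ has density proportional to $\det(W^{-1}+S_{11}^HW^{-1}S_{11})^{-(M+1)/2}$ with respect to the circular orthogonal ensemble.*

*Proof.* We use the theorem of Guivarc'h–Raugi and Goldsheid–Margulis [16, Ch. 10]. Suppose that a law on $Sp(2M,\mathbb R)$ has a finite logarithmic moment, and that its support generates a Zariski dense semigroup. Then its Lyapunov exponents are distinct, and it has a unique stationary law on complete flags of null subspaces.

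The theorem applies to the law of $\mathcal T_i$ and to the law $\mu_\eta$ of $\mathcal T_i^{-1}$. Indeed, the Zariski closure of either support contains all transvections, and these generate the group.

By Oseledets' theorem and Eq. (4), all $\tau_m$ tend to zero and the lines $\mathbb Rv_m$ converge. Eq. (3) then gives the convergence of $S_{11}$. The limiting spans of the $V_p$ form the flag of decaying solutions. This flag is the image under $\mathcal T_1^{-1}$ of the corresponding flag for $\mathcal T_2,\mathcal T_3,\dots$, so its law $\nu_\eta$ is $\mu_\eta$-stationary.

For another admissible law $\eta'$, Theorem 2 gives

$$
\mu_\eta*(\mu_{\eta'}*\nu_\eta)=\mu_{\eta'}*\mu_\eta*\nu_\eta=\mu_{\eta'}*\nu_\eta.
$$

Uniqueness for $\mu_\eta$ gives $\mu_{\eta'}*\nu_\eta=\nu_\eta$. Uniqueness for $\mu_{\eta'}$ then gives $\nu_{\eta'}=\nu_\eta$. The flag determines each $v_m$ up to sign, which proves (a).

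*A candidate stationary law.* Fix $p\le M$ and put $d=2M-p$. On real $2M\times p$ matrices of rank $p$, the map $G\mapsto G^T\Omega G$ is a submersion to the antisymmetric matrices. Hence $m_p=\delta(G^T\Omega G)\,dG$ is well defined, and it is invariant under symplectic matrices.

In polar coordinates $G=U\Sigma^{1/2}$, with $U^TU=I$, we have

$$
m_p\propto(\det\Sigma)^{(d-p)/2}\,d\Sigma\;\nu_p(dU),\qquad \nu_p(dU)\propto\delta(U^T\Omega U)\,dU. \tag{7}
$$

Here $dU$ is the uniform law on orthonormal frames. We normalize $\nu_p$ to be a probability measure, and also regard it as a law on null $p$-planes.

For positive definite $Q$, integration over $\Sigma$ shows that $e^{-\operatorname{tr}G^TQG/2}m_p$ projects to

$$
c\,\det(U^TQU)^{-(d+1)/2}\,\nu_p(dU), \tag{8}
$$

with $c$ independent of $Q$. Write $\operatorname{vol}G=\det(G^TG)^{1/2}$ and take $Q=\mathcal T_i^T\mathcal T_i$. By the invariance of $m_p$, the image of $\nu_p$ under $\mathcal T_i^{-1}$ has density $\operatorname{vol}(\mathcal T_iU)^{-(d+1)}$ with respect to $\nu_p$. Stationarity will follow if this density has mean one for each null frame $U$.

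*Stationarity.* Decompose $g_i=Ub+r\hat e$, with $\hat e$ a unit vector orthogonal to the columns of $U$. Then $b$, $r$ and $\hat e$ are independent, $b$ is standard Gaussian, and $r\sim\chi_d$. Put $y=U^T\Omega^T\hat e$ and $\kappa=|y|$. Since $U^T\Omega U=0$,

$$
\mathcal T_iU=U(I+\beta_ir\,by^T)+\beta_ir^2\,\hat ey^T.
$$

The matrix determinant lemma gives

$$
\operatorname{vol}(\mathcal T_iU)=\big|1+\beta_i\kappa\,r(s+jr)\big|, \tag{9}
$$

where $s=b^Ty/\kappa$ is standard normal and independent of $(r,\kappa)$.

The variables $t=s/r$ and $\varrho=r^2+s^2$ are independent, and $t$ has density proportional to $(1+t^2)^{-(d+1)/2}$. In these variables,

$$
\operatorname{vol}(\mathcal T_iU)^2=\frac{1+(t+\beta_i\kappa\varrho)^2}{1+t^2}.
$$

Translation invariance of the integral over $t$ now gives $\mathbb E\operatorname{vol}(\mathcal T_iU)^{-(d+1)}=1$. Thus $\nu_p$ is stationary for every fixed strength, of either sign.

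Lift $\nu_p$ to any law on flags and take a limit point of its Cesàro averages under $\mu_\eta$. The result is stationary and still projects to $\nu_p$. By uniqueness, $\nu_\eta$ projects to $\nu_p$.

*The densities.* For $Q=W$, Eq. (8) is the unitarily invariant measure, because $x^TWx=|a|^2$. Relative to it, $\nu_p$ has density proportional to $[\det(G^TWG)/\det(G^TG)]^{(d+1)/2}$, for any basis $G$ of the plane. Taking $G=jW^{-1/2}V_p$ proves (b).

Finally, put $V=V_M$. In the limit $FS_{11}=\bar VV^H$, and $F$ commutes with $W$. Therefore

$$
2V\operatorname{Re}(V^HW^{-1}V)V^H=W^{-1}+S_{11}^HW^{-1}S_{11},
$$

which proves (c). ∎

### 6.2. The decay rates of the transmission coefficients

Let $P(s)=\prod_n(1+jw_ns)$. Let $\pi_0,\dots,\pi_{M-1}$ be the monic orthogonal polynomials for the weight $|P(s)|^{-2}$ on $\mathbb R$. For $1\le p\le M$, define

$$
\varphi_p(\xi)=c_p\int_{-\infty}^{\infty}\frac{\pi_{p-1}(s)}{|P(s)|^2}\,e^{j\xi s}\,ds,\qquad\xi>0. \tag{10}
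$$

Appendix B shows that $c_p$ can be chosen to make $\varphi_p$ a probability density. By residues, $\varphi_p$ is a finite combination of the exponentials $e^{-\xi/w_n}$, with polynomial coefficients when weights coincide.

**Theorem 5.** *In the weighted model, for every $N$, every list of real strengths and every $p\le M$,*

$$
\Big|\,\mathbb E\sum_{m>M-p}\log\frac1{\tau_m}-\sum_{i=1}^N\int_0^\infty\log(1+\beta_i^2\xi^2)\,\varphi_p(\xi)\,d\xi\,\Big|\le C, \tag{11}
$$

*where $C$ depends only on $M$ and the weights. For i.i.d. strengths with an admissible law $\eta$, the rates $\gamma_m=\lim N^{-1}\log(1/\tau_m)$ exist almost surely, and*

$$
\sum_{m>M-p}\gamma_m=\iint\log(1+\beta^2\xi^2)\,\varphi_p(\xi)\,d\xi\,\eta(d\beta). \tag{12}
$$

In particular, every rate is linear in $\eta$. The rates of a mixture of scatterer species are exactly the weighted averages of the rates of the pure species.

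*Proof.* Start from a plane with law $\nu_p$, independent of the medium, and let $U_i$ be an orthonormal basis of its image after $i$ scatterers. Each of these planes has law $\nu_p$, and

$$
\log\operatorname{vol}(\mathcal TU_0)=\sum_{i=1}^N\log\operatorname{vol}(\mathcal T_iU_{i-1}). \tag{13}
$$

Consider the left side. Returning to the coordinate $a$ changes it by a bounded amount. In that coordinate, let $U$ be an orthonormal basis of the initial plane, and let $U_*$ be the real frame formed by the $jv_m$ with $m>M-p$. Then

$$
|\det U_*^TU|\le\operatorname{vol}(T_{\mathbb R}U)\prod_{m>M-p}\lambda_m^{1/2}\le1.
$$

Under the unitarily invariant law, the mean of $\log|\det U_*^TU|$ does not depend on $U_*$. It is finite, because the determinant is a nonzero real-analytic function on the unitary group. Since $\nu_p$ has bounded density, Eq. (4) shows that the left side of Eq. (13) has mean $\frac12\mathbb E\sum_{m>M-p}\log(1/\tau_m)+O(1)$.

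For the right side we use Eq. (9). Put $Z=r(s+jr)$, and let $\Gamma_d$ be an independent gamma variable of shape $d$ and unit scale. For $t>0$,

$$
\mathbb Ee^{jtZ}=\mathbb Ee^{-(t+t^2/2)r^2}=(1+t)^{-d}=\mathbb Ee^{-t\Gamma_d}.
$$

Insert this in the formula $\log\zeta=\int_0^\infty(e^{-t}-e^{-t\zeta})\,dt/t$, valid for $\operatorname{Re}\zeta>0$. For $x,\epsilon>0$ we obtain

$$
\mathbb E\log(\epsilon-j-jxZ)=\mathbb E\log(\epsilon-j+x\Gamma_d).
$$

Take real parts and let $\epsilon\downarrow0$. Monotone convergence gives

$$
\mathbb E\log|1+xZ|=\tfrac12\mathbb E\log(1+x^2\Gamma_d^2).
$$

The symmetry $s\mapsto-s$ extends this to $x<0$. Hence term $i$ of Eq. (13) has mean $\frac12\mathbb E\log(1+\beta_i^2\kappa^2\Gamma_d^2)$. Appendix B shows that $\kappa\Gamma_d$ has density $\varphi_p$ when $U\sim\nu_p$, which proves Eq. (11).

The Furstenberg–Kesten theorem, applied to exterior powers, identifies the almost sure rates with the limits of their means. This gives Eq. (12). ∎

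### 6.3. The transmission of the optimal wavefront

For $M\ge2$, Appendix C reduces the smallest rate to

$$
\gamma_1=\frac{2}{\sum_n1/w_n}\;\mathbb E\Big[\frac{\beta^2\xi}{1+\beta^2\xi^2}\Big],\qquad \xi=\sum_nw_n|z_n|^2. \tag{14}
$$

Here $\beta\sim\eta$, and $z$ is an independent standard complex Gaussian vector. This gives the localization length of the weighted model at any scatterer strength.

Now take the weights of Section 2 and a fixed, compactly supported $\eta$. Let $D/\lambda\to\infty$ with its fractional part bounded away from zero. Then $M^{-1}\sum h_n^2\to\pi/2$, $M^{-1}\sum h_n^{-2}\to\pi/4$, and $\xi\to1$ in probability. Consequently,

$$
\gamma_1\sim\frac{16}{\pi^2}\,\frac{B_2}{M^2},\qquad B_2=\mathbb E\,\frac{\beta^2}{1+\beta^2}.
$$

The constant $B_2$ is the normalizing factor of [3]. Flat weights would give $2B_2/M^2$, so the true weights lengthen the decay by the factor $\pi^2/8$.

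# Appendices

## A. Derivation of Eq. (6)

It suffices to treat polynomial $\phi$. By Eq. (4), $\langle\phi\rangle$ is the average of $\psi(s)=\phi\big(4s^2/(1+s^2)^2\big)$ over the singular values of $T$. The function $\psi$ is Lipschitz and has bounded variation. By Weyl's inequalities, adding to $T$ a matrix of rank $k$ and a matrix of norm $t$ changes this average by $O(k/M+t)$.

Resampling one scatterer changes $T$ by a matrix of rank at most two. The Efron–Stein inequality therefore gives $\operatorname{Var}\langle\phi\rangle=O(N/M^2)$. It remains to compare the means.

### A.1. Reduction to a fixed number of factors

This step applies to both the slab and the weighted model. Let $\Phi=[u_1,\dots,u_N]$ and $B=\operatorname{diag}(\beta_i)$, and let $\mathcal L$ take the strictly lower triangular part of a matrix. Expanding the product gives

$$
T=I-jJ\Phi X^{-1}B\Phi^H,\qquad X=I+jB\,\mathcal L(\Phi^HJ\Phi).
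$$

Obtain $\tilde\Phi=[\tilde u_1,\dots,\tilde u_N]$ by setting to zero the rows with $|\zeta_n|>1-\delta$. The retained weights are at most $\delta^{-1/2}/M$. By (A) and comparison with an integral, the discarded weights sum to $O(\sqrt\delta)+o(1)$.

Divide the layers into $K$ consecutive groups $I_1,\dots,I_K$, each of size at most $\lceil N/K\rceil$. Let $\mathcal L_K$ take the strictly block lower triangular part. Define $\tilde X$ and $\tilde T$ by the formulas above, using $\tilde\Phi$ and $\mathcal L_K$. Then

$$
\tilde T=(I-jJY_K)\cdots(I-jJY_1),\qquad Y_k=\sum_{i\in I_k}\beta_i\tilde u_i\tilde u_i^H. \tag{15}
$$

Let $n_A(t)$ be the expected number of singular values of $A$ exceeding $t$, divided by $M$. Write $\overline{\lim}$ for the iterated upper limit as $M\to\infty$, then $K\to\infty$, then $\delta\to0$. Call $A$ *tight* if $\overline{\lim}\,n_A(t)\to0$ as $t\to\infty$. Call it *negligible* if $\overline{\lim}\,n_A(t)=0$ for every $t>0$.

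Both $n_{A+A'}(t+t')$ and $n_{AA'}(tt')$ are at most $n_A(t)+n_{A'}(t')$. Hence sums and products preserve tightness, sums preserve negligibility, and a product of a tight and a negligible matrix is negligible.

Markov's inequality for the squared Frobenius norm shows that $\Phi$ and $\tilde\Phi$ are tight and that $\Phi-\tilde\Phi$ is negligible.

We next use the weak-type inequality for triangular truncation [17]. For a universal constant $C$, the $k$th singular value of $\mathcal LA$ is at most $C\|A\|_1/k$, where $\|\cdot\|_1$ is the trace norm. Since

$$
\|\Phi^HJ\Phi-\tilde\Phi^HJ\tilde\Phi\|_1\le\|\Phi-\tilde\Phi\|_F^2,
$$

the lower triangular part of this difference is negligible.

In either model, $\mathbb E\tilde u_l\tilde u_l^H$ couples only entries with the same $n$. Hence $\mathbb E|\tilde u_i^HJ\tilde u_l|^2\le4\delta^{-1/2}/M$ for $i\ne l$, and

$$
\mathbb E\|(\mathcal L-\mathcal L_K)(\tilde\Phi^HJ\tilde\Phi)\|_F^2=O\big(\delta^{-1/2}M/K\big).
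$$

It follows that $X-\tilde X$ is negligible.

To control the inverses, note that $\det X=\det\tilde X=1$. Writing $s_k$ for singular values, the weak-type inequality gives

$$
\sum_k\log^+s_k(X^{-1})=\sum_k\log^+s_k(X)\le\sum_{k=1}^N\log\big(1+C\|B\|\,\|\Phi\|_F^2/k\big).
$$

Since $\mathbb E\|\Phi\|_F^2=2N$, Jensen's inequality bounds the mean by $O(N)$. Thus $X^{-1}$ is tight. So is $\tilde X^{-1}$, because

$$
n_{\tilde X^{-1}}(t)\le n_{X^{-1}}(t/2)+n_{X-\tilde X}(1/t).
$$

Therefore $X^{-1}-\tilde X^{-1}=X^{-1}(\tilde X-X)\tilde X^{-1}$ is negligible, and so is $T-\tilde T$. It now suffices to compare the mean singular value distributions of $\tilde T$ for fixed $K$ and $\delta$.

### A.2. Comparison of the moments

The following count adapts the one used for random Vandermonde matrices [18].

By Eq. (15), $M^{-1}\mathbb E\operatorname{tr}(\tilde T^H\tilde T)^k$ is a constant plus a fixed linear combination of sums

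$$
\frac1M\sum_{i_1,\dots,i_m}\beta_{i_1}\cdots\beta_{i_m}\,\mathbb E\prod_{r=1}^m\tilde u_{i_r}^HJ^{\epsilon_r}\tilde u_{i_{r+1}}.
$$

Here $i_{m+1}=i_1$, $\epsilon_r\in\{0,1\}$, and each $i_r$ ranges over a prescribed group.

Fix the pattern of coincidences among the $i_r$, with $v$ distinct values. It defines a closed walk on $v$ vertices, whose edge $r$ runs from $i_r$ to $i_{r+1}$. There are $O(M^v)$ labelings with this pattern.

Expanding the inner products assigns to edge $r$ a mode $n_r$ and a direction $\sigma_r=\pm$. Each assignment has a coefficient $O(M^{-m})$, which is the same in both models. Write $z_n^+=z_n$ and $z_n^-=\bar z_{-n}$. The expectation factors over the vertices. At a vertex, an incoming edge contributes $z_{n_r}^{\sigma_r}$, and an outgoing edge contributes its conjugate.

In both models these expectations are bounded. They vanish unless $(n_r)$ is a *flow*, meaning that its incoming and outgoing sums agree at each vertex. This follows from invariance under $z_n\mapsto e^{jn\theta}z_n$. Integer flows form a lattice of rank $f=m-v+1$, so $O(M^f)$ of them occur.

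Since $M^{-1}M^vM^{-m}M^f=1$, it suffices to prove the following for fixed directions. Outside a set of $o(M^f)$ flows, each vertex factor differs by $o(1)$ between the models, uniformly in the labels.

Call two edges equivalent if they carry the same value in every flow. The constant flow shows that $n_r+n_{r'}$ never vanishes identically. After discarding $O(M^{f-1})$ flows, we may therefore assume that different classes carry distinct nonzero values of $|n_r|$.

A class has at most one outgoing edge at any vertex. Indeed, if $r\ne r'$ both leave it, follow the walk from $r$ until its first return. This is a flow containing $r$ but not $r'$. Similarly, a class has at most one incoming edge.

Fix a vertex. For each class $\mathcal C$, let $c_{\mathcal C}$ be its incoming direction minus its outgoing direction, with a missing edge counted as zero. There are two cases.

*Every $c_{\mathcal C}$ vanishes.* The vertex factor is the mean of a product of terms $|z_n^\sigma|^2$ with distinct $|n|$. It equals one in both models.

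*Some $c_{\mathcal C}$ is nonzero.* In the weighted model, the product contains an unpaired independent Gaussian, so its mean is zero. For the slab, averaging over the depth of the scatterer bounds the factor by

$$
\min\Big(1,\frac{\lambda}{\pi\ell|Q|}\Big),\qquad Q=\sum_{\mathcal C}c_{\mathcal C}\sqrt{1-\zeta_{\mathcal C}^2},
$$

where $\zeta_{\mathcal C}=n_{\mathcal C}\lambda/D$.

The function $Q$ is real-analytic on the convex set of real flows with all $|\zeta_{\mathcal C}|<1$. On a generic line through the origin it equals $\sum c_{\mathcal C}\sqrt{1-t^2a_{\mathcal C}^2}$, with distinct nonzero $a_{\mathcal C}^2$. A Vandermonde determinant shows that its Taylor coefficients do not all vanish. Thus its zero set has measure zero.

Because $\ell/\lambda\to\infty$, only $o(M^f)$ flows satisfy $|Q|\le\sqrt{\lambda/\ell}$. For all the others the vertex factor tends to zero. The moments of the two models therefore differ by $o(1)$.

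Finally, the standard norm bound for Gaussian matrices gives $\limsup_M\mathbb E\|\tilde T\|^{2k}\le C_{K,\delta}^k$ in the weighted model. Every subsequential limit of the moments thus determines a unique, compactly supported law. The mean spectral distributions of both models converge to that law along the subsequence. This proves Eq. (6). ∎

## B. Derivation of Eq. (10)

Let $U\sim\nu_p$, and let $\kappa$ be as in Eq. (9). We show that $\kappa\Gamma_d$ has the density in Eq. (10).

### B.1. Representation by a conditioned Gaussian matrix

Let $G_q$ be a standard Gaussian $2M\times q$ matrix, and put $A_q=G_q^T\Omega G_q$. Let $Y$ be a real antisymmetric $q\times q$ matrix with eigenvalue pairs $\pm js_l$, for $1\le l\le m=\lfloor q/2\rfloor$. Rotating $Y$ to block form gives

$$
\mathbb E\exp\Big(j\sum_{k<l}Y_{kl}(A_q)_{kl}\Big)=\prod_{l=1}^m|P(s_l)|^{-2}. \tag{16}
$$

Put $\varepsilon=q-2m$, and let $\Delta$ denote the Vandermonde determinant. The radial part of $dY$ is proportional to $\Delta(s^2)^2\prod_ls_l^{2\varepsilon}\,ds$, which has degree $2(q-2)$ in each variable. Hence Eq. (16) is integrable for $q\le M+1$. For such $q$, the matrix $A_q$ has a bounded continuous density $f_q$, with $f_q(0)>0$.

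We claim that $G_p$, conditioned on $\|A_p\|_F\le\epsilon$, converges in law as $\epsilon\to0$ to the normalized measure $e^{-\|G\|_F^2/2}m_p$. There is nothing to prove for $p=1$.

Write $G_p=U'\Sigma^{1/2}$, with $U'$ uniform and independent of $\Sigma$. Put $C=U'^T\Omega U'$. For fixed $\Sigma$, multiply the restricted law of $U'$ by $\epsilon^{-p(p-1)/2}$. By the coarea formula, it converges to a constant times $(\det\Sigma)^{-(p-1)/2}\nu_p$. The claim follows by dominated convergence once we show that

$$
\mathbb P\big(\|\Sigma^{1/2}C\Sigma^{1/2}\|_F\le\epsilon\mid\Sigma\big)\le c\,\epsilon^{p(p-1)/2}(\det\Sigma)^{-(p-1)/2}. \tag{17}
$$

The right side is integrable because $p\le M$.

By orthogonal invariance, take $\Sigma=\operatorname{diag}(\sigma_k^2)$ with $\sigma_1\ge\dots\ge\sigma_p$. The event in Eq. (17) implies $|C_{kl}|\le b_{kl}:=\epsilon/(\sigma_k\sigma_l)$, and $b_{kl}$ increases in both indices.

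The QR decomposition shows that $A_p$ has the law of $R^TCR$, with $R$ upper triangular and independent of $C$. With a fixed positive probability, all entries of $R$ have modulus at most one. On that event, the bounds on $C$ imply $|(R^TCR)_{kl}|\le p^2b_{kl}$. Since $f_p$ is bounded, the probability in Eq. (17) is $O(\prod_{k<l}b_{kl})$, as required.

By Eq. (7), the limiting matrix is $G=U\Sigma^{1/2}$, where $U\sim\nu_p$ and $\Sigma$ is an independent Wishart matrix with $d+1$ degrees of freedom. For an independent standard Gaussian vector $g$, it follows that

$$
|G^T\Omega g|\overset{\rm law}{=}\kappa\,\chi_d\,\chi_{d+1}\overset{\rm law}{=}\kappa\,\Gamma_d,
$$

with independent factors. The last equality is the duplication formula for the gamma function.

The vector $G_p^T\Omega g$ is the last column of $A_{p+1}$ above the diagonal. When $A_p=0$ and this column has length $\xi$, the matrix $A_{p+1}$ is orthogonally conjugate to $\xi E$, where $E=e_1e_2^T-e_2e_1^T$. By continuity of $f_p$ and $f_{p+1}$, the density of $\kappa\Gamma_d$ is therefore proportional to

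$$
\xi^{p-1}f_{p+1}(\xi E). \tag{18}
$$

### B.2. Evaluation of the density

Put $q=p+1$. Let $\mathsf c(t)=\cos t$ for even $q$, and $\mathsf c(t)=(\sin t)/t$ for odd $q$. Suppose that $A$ is antisymmetric with eigenvalue pairs $\pm jx_k$. The Harish-Chandra formula [19] states that the average of $\exp(j\sum_{k<l}A_{kl}Y_{kl})$ over the $O(q)$ conjugates of $Y$ is a constant times

$$
\frac{\det[\mathsf c(x_ks_l)]_{k,l=1}^m}{\Delta(x^2)\Delta(s^2)}.
$$

Apply Fourier inversion to Eq. (16), followed by Andréief's identity. The weight $|P|^{-2}$ is even, so column operations replace monomials by orthogonal polynomials of the same parity. This gives

$$
f_q(A)\propto\frac1{\Delta(x^2)}\det\Big[\int\mathsf c(x_ks)\,s^\varepsilon\,\frac{\pi_{2l-2+\varepsilon}(s)}{|P(s)|^2}\,ds\Big]_{k,l=1}^m.
$$

Set $x_m=\xi$ and let the other $x_k$ tend to zero. Up to a constant, row $k<m$ becomes $\int s^{2k-2+\varepsilon}\pi_{2l-2+\varepsilon}|P|^{-2}ds$. The moments needed have order at most $2(q-2)\le2M-2$, so they are finite.

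By orthogonality these entries vanish for $l>k$, and the matrix is triangular. Hence

$$
f_q(\xi E)\propto\xi^{-2(m-1)}\int\mathsf c(\xi s)\,s^\varepsilon\frac{\pi_{q-2}(s)}{|P(s)|^2}\,ds
\;\propto\;\xi^{-(q-2)}\int e^{j\xi s}\frac{\pi_{q-2}(s)}{|P(s)|^2}\,ds.
$$

Substituting in Eq. (18) gives Eq. (10). ∎

## C. Derivation of Eq. (14)

Put $H=\sum_n1/w_n$. The zeros of $P$ lie in the upper half-plane, so $\int s^k/P(s)\,ds=0$ for $0\le k\le M-2$. Consequently, for a polynomial $R$, the polynomial

$$
R(s)P(-s)\pm R(-s)P(s)
$$

is orthogonal, for the weight $|P|^{-2}$, to all polynomials of degree at most $M-2-\deg R$. When it is inserted in Eq. (10), only its first term contributes for $\xi>0$.

Take $R=1$, with the sign that cancels the term of degree $M$. We obtain a multiple of $\pi_{M-1}$, so

$$
\varphi_M(\xi)=\frac1{2\pi}\int\frac{e^{j\xi s}}{P(s)}\,ds.
$$

This is the density of $\sum_nw_n|z_n|^2$.

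Next take $R=H+js$. The coefficient of $s^M$ in $R(s)P(-s)$ vanishes. Choosing the sign that keeps only terms with the parity of $M$ therefore gives a multiple of $\pi_{M-2}$. Since $\varphi_M(0)=0$ for $M\ge2$, normalization yields

$$
\varphi_{M-1}=\varphi_M+\varphi_M'/H.
$$

Subtracting the cases $p=M$ and $p=M-1$ of Eq. (12) and integrating by parts gives Eq. (14). ∎

## References

1. O. N. Dorokhov, JETP Lett. **36**, 318 (1982); P. A. Mello, P. Pereyra and N. Kumar, Ann. Phys. **181**, 290 (1988).
2. I. M. Vellekoop and A. P. Mosk, Phys. Rev. Lett. **101**, 120601 (2008).
3. C. Jin, R. R. Nadakuditi and E. Michielssen, "The transmission coefficient distribution of highly scattering sparse random media," arXiv:1503.03432.
4. J. R. Ipsen and M. Kieburg, "Weak commutation relations and eigenvalue statistics for products of rectangular random matrices," arXiv:1310.4154.
5. D. Wang and T. Wolfs, "Invariant pseudo-unitary matrix ensembles and local statistics and conductance fluctuations of the DMPK ensemble," arXiv:2610.27532.
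6. D. Gaspard and A. Goetschy, "Transmission eigenvalue distribution in disordered media from radiant field theory," arXiv:2411.10355; see also arXiv:2411.10360.
7. Y. Huang et al., "Invariance principle for wave propagation inside inhomogeneously disordered materials," arXiv:1912.11242.
8. C. M. Newman, Commun. Math. Phys. **103**, 121 (1986); P. J. Forrester, J. Stat. Phys. **151**, 796 (2013).
9. A. Comtet, C. Texier and Y. Tourigny, J. Stat. Phys. **140**, 427 (2010).
10. H.-Y. Xie, V. E. Kravtsov and M. Müller, "Anderson localization of one-dimensional hybrid particles," arXiv:1205.3278.
11. R. A. Römer and H. Schulz-Baldes, "The random phase property and the Lyapunov spectrum for disordered multi-channel systems," arXiv:0910.5808.
12. Y. V. Fyodorov and P. Le Doussal, arXiv:2610.27154; Y. V. Fyodorov, arXiv:2611.21067.
13. A. Grabsch, "Exact Lyapunov spectrum and localization length of the multichannel disordered Schrödinger equation," arXiv:2611.34455.
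14. S. Lang, *SL₂(ℝ)* (Springer, 1985), Ch. II.
15. A. P. Veselov, "Yang–Baxter maps and integrable dynamics," Phys. Lett. A **314**, 214 (2003).
16. Y. Benoist and J.-F. Quint, *Random Walks on Reductive Groups* (Springer, 2016).
17. P. G. Dodds, T. K. Dodds, B. de Pagter and F. A. Sukochev, "Lipschitz continuity of the absolute value and Riesz projections in symmetric operator spaces," J. Funct. Anal. **148**, 28 (1997).
18. Ø. Ryan and M. Debbah, IEEE Trans. Inf. Theory **55**, 3115 (2009).
19. Harish-Chandra, "Differential operators on a semisimple Lie algebra," Amer. J. Math. **79**, 87 (1957).
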